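# The Exact Complexity of Global Explanations for Decision Trees and Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

A global explanation is a partial assignment of the features that forces a model to output a given class. Ordyniak, Paesani, Rychlicki and Szeider left open whether finding a smallest one is NP-hard for decision trees, and how weighted voting affects the cost of explaining an ensemble. We determine the complexity of this problem for every monotone voting rule $g$ on a fixed number of trees, including the constant in the exponent. If each tree has at most $s$ leaves, all smallest explanations can be listed in time $s^{\kappa(g)\log_2 s+O(1)}$, where $\kappa(g)$ is given by an explicit formula. Under the Strong Exponential Time Hypothesis, no smaller constant is possible, even for the decision problem. The constant is $1/2$ for one tree, $4/3$ for the majority of three, and $21/10$ for the majority of five. We also obtain the exact dependence on the depth, matching unconditional bounds on the number of smallest explanations, and a sharp threshold for additive approximation. For every such rule the problem is LOGSNP-complete. Assuming the Exponential Time Hypothesis, it is therefore neither in P nor NP-hard.

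## 1 Introduction

An auditor who inspects a classifier may ask for the shortest list of conditions under which it always approves. For a decision tree, every path to an approving leaf provides such a list. The shortest list, however, may combine conditions from many branches. How hard is it to find?

Ordyniak, Paesani, Rychlicki and Szeider [13] classified the parameterized complexity of explanation problems for transparent models, and this problem remained an anomaly. They proved it W[1]-hard by a reduction that takes superpolynomial time, and could not decide whether it is NP-hard. They also asked about counting and enumerating explanations, and about weighted ensembles. We answer these questions for minimum global explanations of a fixed number of trees.

### Our Approach

We treat single trees, majority votes and weighted votes together, by allowing any monotone voting rule. In a tree with $s$ leaves, about $\log s$ well-chosen literals determine the vote, and $u$ literals shrink the tree by a factor of $2^u$. Once some votes are determined, other trees may cease to matter. We consider the cheapest way to determine or shrink every tree that matters. The integral of this cost over $u$ turns out to be the exact exponent of the problem.

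### Technical Contributions

On the algorithmic side, we compute polynomially many partial assignments such that every minimum explanation extends one of them by $O(\log s)$ literals. We find the missing literals by branching. The more literals are still missing, the fewer branches are needed, at a rate dictated by the voting rule.

On the hardness side, we prove a meta-theorem that embeds a set system in a forest. Each set receives a *level*. A higher level makes the trees larger, but also makes it more expensive for an explanation to ignore the set. This trade-off matches the one in the algorithm, and all our lower bounds for binary features follow from it.

### Broader Impact

The results separate global from local explanations. Minimum local explanations of a decision tree are NP-hard to find [4], and there can be exponentially many [1]. Bassan et al. [5] study local explanations of ensembles. The subset-minimal global explanations of a tree can be listed in incremental polynomial time [6], but this does not locate a smallest one.

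The closest earlier work is by Umans [17]. He showed that the shortest implicant problem for DNF formulas is complete for a class with $O(\log^2 n)$ nondeterministic bits and a coNP verifier, and that the trivial approximation is essentially optimal. Implicants of a tree are easy to recognise, so a bound of the form $s^{O(\log s)}$ already follows from his work, as does the single-tree case of Theorem 4. His lower bounds concern general DNF formulas and do not transfer to trees. The exact exponents, the dependence on the voting rule, and the completeness and inapproximability results for trees are, to our knowledge, new.

Sections 2 and 3 give the definitions, and Section 4 states the results. Sections 5 and 6 contain the algorithms and the lower bounds.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms have base 2.

### 2.1 Complexity Assumptions and Classes

The Exponential Time Hypothesis (ETH) implies that 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [9]. The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$ [8].

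Hitting Set asks whether some set of at most $k$ elements meets every set of a given family. It is W[2]-complete parameterized by $k$. Its restriction to instances of size $N$ with $k\le\log N$, called Log Hitting Set, is complete under polynomial-time reductions for the class LOGSNP of Papadimitriou and Yannakakis [14, 7].

### 2.2 Decision Trees

Features are binary, except in Proposition 15. A *partial example* is a consistent set of literals $(f=0)$ or $(f=1)$, and an *example* assigns every feature. We also call a partial example a *term*, and say that it *holds* in the examples containing it.

The *size* of a decision tree is its number of leaves. We assume that no feature repeats on a path. For a node $v$, let $\alpha(v)$ be the set of literals on the path from the root to $v$, and let $\|v\|$ be the size of the subtree rooted at $v$.

### 2.3 Ensembles

A *voting rule* is a non-constant monotone function $g:\{0,1\}^\ell\to\{0,1\}$. This includes all non-trivial weighted votes with non-negative weights. A vector $p$ is *winning* if $g(p)=1$.

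A *$g$-forest* $\mathcal E=(T_1,\dots,T_\ell)$ classifies an example $e$ as $g(T_1(e),\dots,T_\ell(e))$. It is *ordered* if all paths of all its trees respect one ordering of the features. Throughout, $g$ is fixed, and constants and polynomials may depend on it.

If each tree has size at most $s$, stacking the trees and pruning repeated tests gives an equivalent *product tree* of size at most $s^\ell$ [13, Theorem 11].

## 3 Considered Problems and Parameters

An *explanation* of $\mathcal E$ is a partial example $\tau$ such that $\mathcal E(e)=1$ for every example $e\supseteq\tau$. It is *minimum* if no explanation has fewer literals.

For instance, consider the tree that outputs $y$ if $x=0$ and $z$ if $x=1$. Its minimum explanations are $\{x=0,y=1\}$, $\{x=1,z=1\}$ and $\{y=1,z=1\}$. The last lies on no path.

> **$g$-Minimum Global Explanation ($g$-MGE)**
>
> *Instance:* A $g$-forest $\mathcal E$ and an integer $k$.
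>
> *Question:* Does $\mathcal E$ have an explanation with at most $k$ literals?

In the terminology of [13], these are global abductive explanations for class 1, or equivalently global contrastive explanations for class 0. The other class is handled by flipping all leaves and passing to the dual rule.

A partial example is an explanation exactly when it contradicts the path to every 0-leaf of the product tree. We can therefore test this, and find a counterexample if there is one, in polynomial time.

A forest has *size at most $s$* and *depth at most $d$* if each of its trees does. We assume $2\le d\le s$.

Let $p$ be winning and $X\subseteq[\ell]$. Let $\mathrm{Rel}_p(X)$ be the set of coordinates outside $X$ on which $g$ still depends after the coordinates in $X$ are fixed according to $p$. For $L,u\ge0$, define

$$\mathrm{cost}_p(L,u)=\min_{X\subseteq[\ell]}\bigl(|X|\,L+|\mathrm{Rel}_p(X)|\,u\bigr).$$

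Our two main parameters are

$$\Phi_g(s,d)=\max_{p\text{ winning}}\int_{\log(s/d)}^{\log s}\mathrm{cost}_p(\log s,u)\,du,
\qquad
\kappa(g)=\max_{p\text{ winning}}\int_0^1\mathrm{cost}_p(1,u)\,du .$$

Thus $\Phi_g(s,s)=\kappa(g)\log^2 s$. We also let $t(g)$ be the largest number of ones in a minimal winning vector.

Since $g$ is non-constant, $1\le|X|+|\mathrm{Rel}_p(X)|\le\ell$. The following facts are immediate.

- **(C1)** $\mathrm{cost}_p$ is non-decreasing in each argument. Raising both arguments by $z$ raises it by at most $\ell z$.
- **(C2)** For $0\le u\le L$ we have $u\le\mathrm{cost}_p(L,u)\le\ell u$. Hence $\Phi_g(s,d)\ge\frac12\log s\log d$.
- **(C3)** Fixing the votes in $X\cup\mathrm{Rel}_p(X)$ according to $p$ forces the outcome 1.

## 4 Overview of Results

**Theorem 1.** *Let $g$ be a voting rule.*

1. *All minimum explanations of a $g$-forest of size at most $s$ and depth at most $d$ can be listed in time $2^{\Phi_g(s,d)}s^{O(1)}$.*

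*For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following hold for every polynomial-time computable function $d=d(s)$ with $C\log s\le d(s)\le s$ and $d(2s)\le2d(s)$ for all large $s$.*

2. *For all large $s$, some ordered $g$-forest of size at most $s$ and depth at most $d$ has at least $2^{(1-\varepsilon)\Phi_g(s,d)}$ minimum explanations.*
3. *Unless SETH fails, $g$-MGE cannot be solved in time $2^{(1-\varepsilon)\Phi_g(s,d)}s^{O(1)}$ on ordered $g$-forests of size at most $s$ and depth at most $d$.*

Without a depth bound, the largest possible number of minimum explanations is therefore $s^{(\kappa(g)+o(1))\log s}$. Under SETH, so is the optimal running time.

| voting rule | $\kappa(g)$ | $t(g)$ |
|---|---|---|
| single tree | $1/2$ | $1$ |
| at least $t$ of $\ell$ | $t-t^2/(2\ell)$ | $t$ |
| majority, $\ell$ odd | $(\ell+1)(3\ell-1)/(8\ell)$ | $(\ell+1)/2$ |
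| unanimity | $\ell/2$ | $\ell$ |
| weights $(2,1,1,1)$, threshold 3 | $15/8$ | $3$ |
| weights $(3,1,1,1)$, threshold 4 | $4/3$ | $2$ |

For the rule "at least $t$ of $\ell$", either $X$ contains $t$ ones of $p$ or every remaining tree is relevant. Hence $\mathrm{cost}_p(L,u)=\min\{\ell u,tL\}$ for $u\le L$, which gives the first four rows. In the last two rows, the maximising integrands are $\min\{4u,3\}$ and $\min\{4u,1+u\}$.

For one tree, $2^{\Phi_g(s,d)}=(s/\sqrt d)^{\log d}$. This ranges from about $s^{\log\log s}$ at logarithmic depth to $s^{(\log s)/2}$ in general.

We obtain three further results.

- For every voting rule, $g$-MGE is LOGSNP-complete, and W[2]-complete parameterized by $k$ (Theorem 11).
- An additive error of $t(g)\log s+O(1)$ is achievable in polynomial time. Under ETH, an error of $(1-\varepsilon)t(g)\log s$ requires time $s^{\log s/(\log\log s)^{O(1)}}$ (Theorems 4 and 14).
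- With three-valued features, the problem is NP-complete even for one tree (Proposition 15).

## 5 Algorithmic Results

Fix a $g$-forest $\mathcal E$ of size at most $s$ and depth at most $d$, and put $\Lambda=\log(\ell s)$.

### 5.1 The Structure of Minimum Explanations

The first lemma uses the light edges of Sleator and Tarjan [16].

**Lemma 2.** *In polynomial time, one can compute a family $\mathcal S$ of partial examples such that every minimum explanation $\tau$ contains some $\sigma\in\mathcal S$ with $|\tau\setminus\sigma|\le\ell\log s$.*

*Proof.* At each inner node of the product tree, choose a child that has at most half of the node's leaves, and call the edge to it *light*. A path has at most $\ell\log s$ light edges. Let $\mathcal S$ contain all sets obtained from the path to a leaf by deleting the literals of some of its light edges. Then $|\mathcal S|\le s^{2\ell}$.

Let $\tau$ be a minimum explanation. Walk down from the root, following $\tau$ where it assigns the tested feature and the light edge otherwise. The walk ends at a leaf $\lambda$ whose path is consistent with $\tau$. So $\lambda$ is a 1-leaf, and $\alpha(\lambda)$ is an explanation. The set $\sigma=\alpha(\lambda)\cap\tau$ belongs to $\mathcal S$. Since $|\tau|\le|\alpha(\lambda)|$, we get $|\tau\setminus\sigma|\le|\alpha(\lambda)\setminus\sigma|\le\ell\log s$. ∎

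Next we find one example along which all the trees shrink quickly.

**Lemma 3.** *Every partial example $\tau$ extends to an example $e$ such that each node $v$ visited by $e$, in any of the trees, satisfies*
$$\|v\|\le2^{\Lambda-|\alpha(v)\setminus\tau|}.$$
*In particular, each path followed by $e$ has at most $\Lambda$ literals outside $\tau$.*

*Proof.* Call a node *fat* if it violates the inequality. A uniformly random $e\supseteq\tau$ visits $v$ with probability at most $2^{-|\alpha(v)\setminus\tau|}$. If $v$ is fat, this is less than $\|v\|/(\ell s)$. The topmost fat nodes of one tree have disjoint subtrees, so $e$ visits a fat node of that tree with probability less than $1/\ell$. A union bound over the trees completes the proof. ∎

**Theorem 4.** *If $\mathcal E$ has an explanation, then one with at most $t(g)\log(\ell s)$ literals more than the minimum can be found in polynomial time.*

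*Proof.* For every minimal winning vector $p$, try all ways to choose a 1-leaf in each tree $T_i$ with $p_i=1$. Whenever the union of their paths is consistent, it is an explanation, similar to the majoritary reasons of [2]. Return the smallest such union.

Apply Lemma 3 to a minimum explanation $\tau$. The votes on the resulting example dominate a minimal winning vector. The union of the corresponding paths has at most $t(g)\Lambda$ literals outside $\tau$. ∎

A *frame* consists of one leaf $\lambda_i$ of each tree $T_i$ and a partial example $\sigma$, such that:

- the union $\pi=\bigcup_i\alpha(\lambda_i)$ is consistent and contains $\sigma$;
- the vector $p$ of leaf labels is winning;
- every node $v$ on the $\ell$ paths satisfies $\|v\|\le2^{\Lambda-|\alpha(v)\setminus\sigma|}$.

A partial example $\rho$ *fits* the frame if $\rho\cup\pi$ is consistent and $\rho\cap\pi=\sigma$.

**Lemma 5.** *In polynomial time, one can compute a list of frames such that every minimum explanation $\tau$ fits one of them. For that frame, $|\tau\setminus\sigma|\le\mathrm{cost}_p(\Lambda,\Lambda)$.*

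*Proof.* Apply Lemma 3 to $\tau$. Take the leaves reached by the resulting example, and let $\sigma=\tau\cap\pi$. This is a frame, and $\tau$ fits it.

Let $\sigma_0\in\mathcal S$ be given for $\tau$ by Lemma 2. Then
$$|\pi\setminus\sigma_0|\le|\pi\setminus\tau|+|\tau\setminus\sigma_0|\le2\ell\Lambda .$$
Moreover, $\sigma$ is the union of $\pi\cap\sigma_0$ and a subset of $\pi\setminus\sigma_0$. There are polynomially many choices for the leaves, for $\sigma_0$ and for this subset. We list those that give frames.

For every $X$, the union of the paths to the leaves $\lambda_i$ with $i\in X\cup\mathrm{Rel}_p(X)$ is an explanation, by (C3). It has at most $|\sigma|+(|X|+|\mathrm{Rel}_p(X)|)\Lambda$ literals. Since $\tau$ is minimum, the last claim follows. ∎

### 5.2 The Branching Algorithm

Fix a frame. For an integer $j$ with $1\le j\le\mathrm{cost}_p(\Lambda,\Lambda)$, let $h_j$ be the largest integer $h\ge0$ with $\mathrm{cost}_p(\Lambda,h)<j$. It exists, and $h_j<\Lambda$.

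**Lemma 6.** *Suppose that $\rho$ fits the frame and that no explanation has fewer than $|\rho|+j$ literals. In polynomial time, one can compute a set $W$ of at most $\ell\min\{d,2^{\Lambda-h_j}\}$ literals, on features not assigned by $\rho\cup\pi$, such that every explanation $\tau\supseteq\rho$ fitting the frame contains a literal of $W$.*

*Proof.* Put $h=h_j$, and let $X$ attain $\mathrm{cost}_p(\Lambda,h)$. For $i\in X$, let $v_i=\lambda_i$. For $i\in\mathrm{Rel}_p(X)$, let $v_i$ be the deepest node on the path to $\lambda_i$ with $|\alpha(v_i)\setminus\sigma|\le h$. Either this node is a leaf, or equality holds and $\|v_i\|\le2^{\Lambda-h}$.

The partial example $\rho'=\rho\cup\bigcup_i\alpha(v_i)$ has at most $|\rho|+\mathrm{cost}_p(\Lambda,h)<|\rho|+j$ literals. It is therefore not an explanation, and we compute an example $e\supseteq\rho'$ with $\mathcal E(e)=0$. Let $Y$ consist of the literals on the paths that $e$ follows below the nodes $v_i$ with $i\in\mathrm{Rel}_p(X)$. Then $|Y|\le\ell\min\{d,2^{\Lambda-h}\}$.

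Every example containing $\rho'\cup Y$ receives the votes $p$ on $X$ and the same votes as $e$ on $\mathrm{Rel}_p(X)$. It is thus classified as 0. Since $\tau$ is consistent with $\rho'\subseteq\tau\cup\pi$, it must contain the negation of a literal in $Y$.

This negation is not in $\rho$, because $e\supseteq\rho\cup Y$. As $\tau$ is consistent with $\pi$ and $\tau\cap\pi=\sigma\subseteq\rho$, its feature is not assigned by $\rho\cup\pi$. So we let $W$ consist of the negations of those literals in $Y$ whose features are not assigned by $\rho\cup\pi$. ∎

*Proof of Theorem 1(1).* We run rounds $k=0,1,\dots,\ell d$ and stop after the first round that finds an explanation.

In round $k$, consider each listed frame with $0\le k-|\sigma|\le\mathrm{cost}_p(\Lambda,\Lambda)$, and start from $\rho=\sigma$. While $j=k-|\rho|$ is positive, apply Lemma 6 and branch on the literal of $W$ to be added to $\rho$. The enlarged $\rho$ still fits the frame. When $|\rho|=k$, record $\rho$ if it is an explanation.

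The hypothesis of Lemma 6 holds in every round up to the minimum size. In that round, Lemmas 5 and 6 ensure that every minimum explanation is recorded. Duplicates are removed by sorting.

For the running time, put $\delta=\log d$ and $J=k-|\sigma|\le\ell\Lambda$. Each level of the search tree for a frame has at most
$$\ell^J\cdot2^{\sum_{j\le J}\min\{\delta,\Lambda-h_j\}}$$
nodes, and $\ell^J=s^{O(1)}$. The quantity $\min\{\delta,\Lambda-h_j\}$ is the length of the set of $u\in[\Lambda-\delta,\Lambda]$ with $u>h_j$. For such $u$,
$$j\le\mathrm{cost}_p(\Lambda,h_j+1)\le\mathrm{cost}_p(\Lambda,u)+\ell .$$
Exchanging sum and integral, and using (C1) with $\Lambda=\log s+\log\ell$, gives
$$\sum_{j\le J}\min\{\delta,\Lambda-h_j\}\le\int_{\Lambda-\delta}^{\Lambda}\bigl(\mathrm{cost}_p(\Lambda,u)+\ell\bigr)\,du\le\Phi_g(s,d)+\ell(1+\log\ell)\delta .$$
There are polynomially many rounds and frames, so the total time is $2^{\Phi_g(s,d)}s^{O(1)}$. ∎

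The same algorithm covers multi-class votes and boosted trees with numerical leaf scores.

**Corollary 7.** *Fix $\ell$, and let the class be any polynomial-time computable function of the $\ell$ leaves reached. All minimum global abductive or contrastive explanations can be listed in time $(s/\sqrt d)^{\ell\log d}$ times a polynomial.*

*Proof.* Regard the leaves themselves as the votes, call the desired outcomes winning, and replace $\mathrm{Rel}_p(X)$ by $[\ell]\setminus X$. The proof of Theorem 1(1) does not use monotonicity and goes through unchanged. The cost is now $\ell\min\{L,u\}$. ∎

### 5.3 A Reduction to Hitting Set

**Lemma 8.** *$g$-MGE is in LOGSNP. Parameterized by $k$, it is in W[2].*

*Proof.* Let $m=\lfloor\ell\log s\rfloor$ and $G_0=\{\sigma\in\mathcal S:|\sigma|\le k\}$. Let $G_1,\dots,G_m$ be copies of the set of partial examples with at most one literal. On the disjoint union of $G_0,\dots,G_m$, form the following sets:

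1. each $G_i$;
2. $(G_i\cup G_j)\setminus\{a,b\}$, whenever $i\ne j$ and $a\in G_i$ contradicts $b\in G_j$;
3. for each $i\in[m]$, the empty member of $G_i$ together with all $\sigma\in G_0$ satisfying $|\sigma|+i\le k$;
4. for each 0-leaf of the product tree, all elements that contradict its path.

A hitting set of size at most $m+1$ takes exactly one element from each $G_i$. The union of these elements is consistent by (2), has at most $k$ literals by (3), and is an explanation by (4). Conversely, a minimum explanation with at most $k$ literals yields such a hitting set: take $\sigma$ from Lemma 2, place the remaining literals in $G_1,G_2,\dots$, and take the empty member elsewhere. Polynomial padding makes this an instance of Log Hitting Set.

For membership in W[2], use the same reduction with $\mathcal S=\{\emptyset\}$ and $m=k$. ∎

## 6 Hardness Results

### 6.1 A Meta-Theorem for Forests

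A partial example *hits* a set of features if it sets one of them to 1, and *misses* the set otherwise.

A tree can enforce that a set is hit by testing it in one branch. An explanation can evade that test by fixing features that lead away from the branch. Ordyniak et al. [13, Theorem 29] prevent this by replicating every test $2^k$ times. We replicate different tests by different amounts. We also coordinate the trees, so that a test must be evaded in every tree that can still affect the outcome.

For the replication we use the standard greedy construction of universal sets (cf. [10]).

**Lemma 9.** *For $1\le r\le A$, one can compute in time $2^{O(A)}$ a set of at most $2A2^r$ words in $\{0,1\}^A$ such that every assignment to at most $r$ positions extends to one of them.*

*Proof.* There are at most $3^A$ such assignments, and a random word extends each with probability at least $2^{-r}$. Repeatedly choose the word that extends the most assignments not yet covered. After $2A2^r$ steps, at most $3^A\exp(-2A)<1$ remain. ∎

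**Theorem 10.** *Fix a winning vector $p$ and $\eta\in(0,1]$. Let $H\ge1$ be an integer, and let $\mathcal F$ be a family of subsets of a set $U$ of features, each with a level $h(F)\in\{0,\dots,H\}$. In time polynomial in $2^H$ and the total size of $\mathcal F$, one can construct an ordered $g$-forest, with designated address features outside $U$, such that:*

- **(a)** *Every partial example that hits all sets in $\mathcal F$ is an explanation.*
- **(b)** *If an explanation with at most $\ell H$ literals misses $F\in\mathcal F$, then it assigns more than $\mathrm{cost}_p(H,h(F))$ address features.*
- **(c)** *The depth is at most $O(H)+\log(|\mathcal F|+1)+\max_F|F|$, and the size is at most*
$$(H+1)^{O(1)}\Bigl(2^{(1+\eta)H}+\sum_{F\in\mathcal F}2^{h(F)}(|F|+1)\Bigr).$$

*The hidden constants depend only on $g$ and $\eta$.*

*Proof.* Put
$$R=\ell H+1,\quad\gamma=\lceil\log R\rceil,\quad B=\lceil\ell/\eta\rceil,\quad b=\lceil H/B\rceil+\gamma,\quad A=Bb .$$
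Then $H+B\gamma\le A\le H+O(\log(H+1))$.

Each tree has its own $A$ address features, divided into $B$ blocks of length $b$. Their values form its *address* $a=(a_1,\dots,a_B)$. For $0\le h\le H$, let $\mathcal A_h$ be the set of addresses given by Lemma 9 with $r=h+\gamma$.

Call $T_i$ a *supporter* if $p_i=1$ and an *opponent* otherwise. We introduce three kinds of terms.

- For every opponent $T_i$, block $\beta\in[B]$ and word $w\in\{0,1\}^b$, the *key* $Q_{i,\beta,w}$ consists of $R$ positive literals on fresh features. A *trigger* of $T_i$ is such a key together with the literals stating that block $\beta$ of the address of $T_i$ equals $w$.
- For every winning vector $v$ and $r\in[R]$, there is a term $Z_{v,r}$. For each pair $\{(v,r),(v',r')\}$ with $v\ne v'$, a fresh feature occurs positively in one of the two terms and negatively in the other. Thus terms for different vectors contradict each other, while $Z_{v,1},\dots,Z_{v,R}$ use disjoint features.
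- A *$v$-veto* is the union of one term $Z_{v,r}$ and one trigger of each opponent $T_i$ with $v_i=1$.

Each tree has a list of *forbidden terms*. For every $F\in\mathcal F$, all trees forbid $N_F=\{(f=0):f\in F\}$ at level $h(F)$. In addition, a supporter $T_i$ forbids every $v$-veto with $v_i=0$, at level $H$.

The tree $T_i$ operates as follows.

1. It reads its address $a$.
2. If it is an opponent, it evaluates the keys $Q_{i,\beta,a_\beta}$ for $\beta=1,\dots,B$ until one holds. If none holds, it outputs 0.
3. It enters a *selector*, a balanced tree with a fresh feature at each inner node. These features are private to the pair $(i,a)$. The selector has one leaf for each forbidden term whose level $h$ satisfies $a\in\mathcal A_h$. If there is no such term, the tree outputs 1.
4. It outputs 0 if the selected term holds, and 1 otherwise.

The forest is ordered. Put the supporters' address features first, then their selector features from the top down. Follow these by the opponents' address features, the key features by increasing $\beta$, the opponents' selector features, and all remaining features. Every term is tested in this order.

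*Proof of (c).* There are at most $2^\ell R(B2^b)^\ell\le(H+1)^{O(1)}2^{\eta H}$ vetoes, each with $O(H)$ literals. A term of level $h$ occurs at no more than $(H+1)^{O(1)}2^h$ addresses. Step 2 multiplies the size by at most $(R+1)^B$ and adds at most $BR$ to the depth. Both bounds follow, as does the bound on the construction time.

*Proof of (a).* Consider an example that hits every set, so that no $N_F$ holds. If no veto holds, all supporters vote 1, and the vote vector dominates $p$.

Otherwise, all vetoes that hold belong to the same winning vector $v$. Each opponent with $v_i=1$ has a trigger that holds, so it votes 1. Each supporter with $v_i=1$ forbids no $v$-veto, so it also votes 1. The vote vector therefore dominates $v$. In both cases the outcome is 1.

*Proof of (b).* Let $\tau$ be an explanation with $|\tau|<R$ that misses $F$. Let $m_i$ be the number of address features of $T_i$ that it assigns. We call a term or selector *untouched* if $\tau$ assigns none of its features.

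**Claim.** *If $m_i\le h\le H$, then some address $a\in\mathcal A_h$ consistent with $\tau$ has an untouched selector and, if $T_i$ is an opponent, an untouched key $Q_{i,\beta,a_\beta}$.*

At least $A-H\ge B\gamma$ address features of $T_i$ are unassigned, so some block $\beta$ contains $\gamma$ of them. For each of their $2^\gamma\ge R$ settings, choose an address in $\mathcal A_h$ that agrees with this setting and with $\tau$. These addresses differ in block $\beta$. Their selectors and their keys for block $\beta$ therefore use pairwise disjoint features. Since $|\tau|<R$, the claim follows.

Let $X=\{i:m_i>H\}$. We show that $m_i>h(F)$ for every $i\in\mathrm{Rel}_p(X)$. Suppose this fails for $i$. By relevance and monotonicity, there is a winning vector $v$ that agrees with $p$ on $X$, has $v_i=1$, and ceases to be winning when $v_i$ is changed to 0. Every $j$ with $v_j\ne p_j$ lies outside $X$, so the claim applies to $T_j$ with $h=H$.

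We extend $\tau$ in five steps, which use disjoint sets of features.

1. Give $T_i$ the address from the claim with $h=h(F)$. If $T_i$ is an opponent, make the untouched key true. Direct the selector to $N_F$, and set every feature of $F$ to 0. Now $T_i$ votes 0.
2. For every other opponent $T_j$ with $v_j=1$, choose the address from the claim and make the untouched key true.
3. For every opponent $T_j$ with $v_j=0$, falsify all its keys. This is possible because each key has $R>|\tau|$ private features. Now $T_j$ votes 0.
4. One of $Z_{v,1},\dots,Z_{v,R}$ is untouched. Make it true. Together with steps 1 and 2, this makes a $v$-veto $V$ hold.
5. For every supporter $T_j$ with $v_j=0$, choose the address from the claim and direct the selector to $V$. Now $T_j$ votes 0.

In every completion, $T_i$ and all trees $T_j$ with $v_j=0$ vote 0. By monotonicity the outcome is 0, which contradicts the assumption that $\tau$ is an explanation.

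Since $X\cup\mathrm{Rel}_p(X)$ is non-empty, we conclude that
$$\sum_i m_i>|X|H+|\mathrm{Rel}_p(X)|\,h(F)\ge\mathrm{cost}_p(H,h(F)).\qquad∎$$

Giving all sets the same level already settles the question of NP-hardness.

**Theorem 11.** *For every voting rule $g$, the problem $g$-MGE is LOGSNP-complete, and W[2]-complete parameterized by $k$, even for ordered forests. It is not NP-hard unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log n)})$.*

*Proof.* Membership is Lemma 8, and the last statement follows from Theorem 1(1).

Given a Hitting Set instance $(\mathcal F,k)$ with $k\ge1$, apply Theorem 10 with any winning $p$, with $\eta=1$ and $H=k$, and with all levels equal to $k$. By (C2), $\mathrm{cost}_p(k,k)\ge k$. Hence, by (a) and (b), a partial example with at most $k$ literals is an explanation exactly when it hits every set. This is an fpt-reduction, and it takes polynomial time when $k$ is at most the logarithm of the instance size. ∎

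### 6.2 The Exact Exponent

We encode satisfiability by splitting the variables into bundles, as in [12, 15]. To reach the exact exponent, the bundles must have different sizes and levels.

**Lemma 12.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that the following holds for every $q$ and all sufficiently large $s$. Let $C\log s\le d\le s$, and let $\varphi$ be a $q$-CNF formula with distinct clauses and $n\le(1-\varepsilon)\Phi_g(s,d)$ variables. In time $s^{O(1)}$, one can construct an ordered $g$-forest of size at most $s$ and depth at most $d$, and an integer $K$, such that:*

- *no explanation has fewer than $K$ literals;*
- *the explanations with $K$ literals are in bijection with the satisfying assignments of $\varphi$.*

*Proof.* Write $L=\log s$, $\delta=\log d$ and $\Phi=\Phi_g(s,d)$, and let $p$ attain the maximum defining $\Phi$. Put
$$\eta=\frac{\varepsilon}{4\ell},\quad H=\lfloor(1-\eta)L\rfloor,\quad\delta'=\min\Bigl\{H,\Bigl\lfloor\log\frac d{2q}\Bigr\rfloor\Bigr\},\quad K=\mathrm{cost}_p(H,H).$$
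For $j\in[K]$, let $h'_j$ be the least integer $h\ge0$ with $\mathrm{cost}_p(H,h)\ge j$, and let $n_j=\min\{\delta',H-h'_j\}$.

We first show that $\sum_jn_j\ge n$. For an integer $0\le h\le H$, exactly $\mathrm{cost}_p(H,h)$ indices $j$ satisfy $h'_j\le h$. Hence
$$\begin{aligned}
\sum_jn_j&=\sum_{m=1}^{\delta'}\mathrm{cost}_p(H,H-m)\\
&\ge\int_0^{\delta'}\mathrm{cost}_p(L,L-z)\,dz-\ell(L-H+1)\delta'\\
&\ge\frac{\delta'}{\delta}\,\Phi-\ell(\eta L+2)\delta .
\end{aligned}$$
The first inequality uses (C1), and the second uses that the integrand is non-increasing. Now $\delta'/\delta\ge1-\eta-o(1)$, and $\Phi\ge L\delta/2$ by (C2). For large $s$, the sum is therefore at least $(1-(2\ell+1)\eta-o(1))\Phi\ge(1-\varepsilon)\Phi$.

Split the variables into $K$ possibly empty bundles, where bundle $j$ has at most $n_j$ variables. Let $G_j$ contain one fresh feature for each assignment to bundle $j$. The family $\mathcal F$ consists of:

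- each set $G_j$, at level $h'_j$;
- for each clause, the set of all bundle assignments that make one of its literals true, at level 0.

Apply Theorem 10. There are $L^{O(q)}$ sets, each of size at most $q2^{\delta'}\le d/2$, and $2^{h'_j}|G_j|\le2^H$. By (c), the forest has size at most
$$L^{O(q)}2^{(1+\eta)H}\le L^{O(q)}s^{1-\eta^2}\le s.$$
Its depth is at most $O(H)+O(q\log L)+d/2$. For large $s$ this is at most $d$, provided that $C$ is large enough in terms of $g$ and $\varepsilon$ alone.

Let $\tau$ be an explanation with at most $K\le\ell H$ literals, of which $m$ are on address features. By (b), $\tau$ can miss $G_j$ only if $m>j$. If $m\ge1$, then $\tau$ hits the disjoint sets $G_m,\dots,G_K$. This requires $m+(K-m+1)>K$ literals, which is impossible.

So $m=0$, and (b) implies that $\tau$ hits every set. It therefore consists of exactly one positive literal from each $G_j$, and the corresponding assignment satisfies every clause. Conversely, by (a), every satisfying assignment gives such an explanation. ∎

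*Proof of Theorem 1(2) and (3).* Use Lemma 12 with $\varepsilon/2$, and write $\Phi=\Phi_g(s,d(s))$. For (2), take the formula with no clauses and $\lfloor(1-\varepsilon/2)\Phi\rfloor$ variables.

For (3), let $\varphi$ be a $q$-CNF formula with $n$ variables, where $n$ is large. Choose the least power of two $s$ with $(1-\varepsilon/2)\Phi\ge n$. By (C1), (C2) and $d(2s)\le2d(s)$, doubling $s$ raises $\Phi$ by at most $O(\log s)$. Also $\log s=o(\Phi)$ by (C2). Hence
$$\Phi\le\frac{(1+o(1))\,n}{1-\varepsilon/2}\qquad\text{and}\qquad s=2^{o(n)}.$$
Since $(1-\varepsilon)/(1-\varepsilon/2)<1-\varepsilon/2$, the assumed algorithm decides $\varphi$ in time $O(2^{(1-\varepsilon/2)n})$. This holds for every $q$ and contradicts SETH. ∎

### 6.3 The Approximation Threshold

A Label Cover instance consists of a bipartite graph, an alphabet for each side, and a map $\phi_{uv}$ from left labels to right labels for each edge $uv$. A labelling *satisfies* $uv$ if $\phi_{uv}$ maps the label of $u$ to the label of $v$. The *value* of the instance is the largest fraction of edges that one labelling satisfies.

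**Proposition 13** ([3, Theorem 1.2]). *For every $\theta>0$, there is a polynomial-time reduction from 3-SAT instances of size $n$ to Label Cover instances of size $n(\log n)^{O(1)}$ with alphabets of constant size. Satisfiable formulas give value 1, and unsatisfiable formulas give value at most $\theta$. The constants depend only on $\theta$.*

**Theorem 14.** *Assume ETH. For every voting rule $g$ and every $\varepsilon\in(0,1)$, there is a constant $a$ such that no algorithm running in time $s^{\log s/(\log\log s)^a}$ finds explanations of ordered $g$-forests of size $s$ with additive error at most $(1-\varepsilon)t(g)\log s$.*

*Proof.* Put $t=t(g)$, $c=\lceil3/\varepsilon\rceil$, $\eta=1/c$ and $D=tc$. Apply Proposition 13 with $\theta<4/(3D+2)^2$. Let the resulting instance have $N$ edges, no isolated vertices, and labels from a set $\Sigma$ of constant size. We may assume that $N$ is large. We first pass to Hitting Set, following Lund and Yannakakis [11].

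Let $K=\lceil c'\sqrt N\rceil$ for a large constant $c'$. Fewer than $2K$ vertices have degree greater than $N/K$. Call them *heavy*, and try all their labellings. Distribute the other vertices into $K$ bundles, always adding to a bundle of least total degree. Each bundle then has total degree at most $3N/K$.

An element of $U$ is a bundle together with a labelling of its vertices. Every element also gives the heavy vertices their guessed labels. For each edge $uv$ and each $Y\subseteq\Sigma$, the family $\mathcal F$ contains the set of elements that give $u$ a label in $\phi_{uv}^{-1}(Y)$ or give $v$ a label outside $Y$. For large $c'$,
$$\sum_{F\in\mathcal F}(|F|+1)\le N2^{|\Sigma|}\bigl(K|\Sigma|^{3N/K}+1\bigr)\le2^K.$$

If the value is 1 and the guess agrees with a perfect labelling, then the $K$ restrictions of that labelling hit every set.

Conversely, suppose that at most $DK$ elements hit every set. Let $S_w$ be the set of labels that they give to a vertex $w$. Taking $Y=S_v$ shows that, for each edge $uv$, some label in $S_u$ is mapped into $S_v$. Moreover,
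$$\sum_{uv}(|S_u|+|S_v|)=\sum_w\deg(w)|S_w|\le DK\cdot\frac{3N}K+2N=(3D+2)N.$$
Choose each label uniformly from its set $S_w$. An edge $uv$ is satisfied with probability at least $4/(|S_u|+|S_v|)^2$. By convexity, the value is at least $4/(3D+2)^2>\theta$, so the formula is satisfiable.

Now let $p$ be a minimal winning vector with $t$ ones. By (C3) and minimality, $X\cup\mathrm{Rel}_p(X)$ always contains all $t$ of these coordinates. Hence $\mathrm{cost}_p(H,H)\ge tH$ for every $H$. Apply Theorem 10 with $H=cK$ and all levels equal to $H$. The forest has size at most $s=2^{(1+2\eta)H}$.

If the formula is satisfiable and the guess is correct, there is an explanation with $K=\eta H$ literals. The approximation algorithm then returns one with at most
$$\eta H+(1-\varepsilon)t(1+2\eta)H\le tH$$
literals. If the formula is unsatisfiable, no such explanation exists, since by (b) it would give a hitting set of size at most $tH=DK$.

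There are $2^{O(\sqrt N)}$ guesses, and $\log s=\Theta(\sqrt N)$. The formula is therefore decided in time $n^{O(1)}+2^{O(N/(\log N)^a)}$. For large $a$ this is $2^{o(n/\log n)}$. A formula with $m$ clauses has size $O(m\log m)$, so this contradicts ETH. ∎

### 6.4 Larger Domains

Finally, the quasi-polynomial upper bound depends on the features being binary.

**Proposition 15.** *For one decision tree with features in $\{0,1,2\}$ and tests of the form $f\ge1$ or $f\ge2$, it is NP-complete to decide whether some explanation assigns at most $k$ features.*

*Proof.* An explanation can be verified by inspecting the 0-leaves.

For hardness, take a CNF formula on $x_1,\dots,x_n$. The tree first tests $x_i\ge1$ for every $i$, and outputs 0 if one of these tests fails. It then selects a clause using fresh features and outputs the value of that clause, reading 2 as true and 1 as false.

Every explanation must give each $x_i$ a value in $\{1,2\}$. If it assigns only $n$ features, every clause can still be selected. The explanations with at most $n$ features are thus exactly the satisfying assignments. ∎

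## 7 Conclusion

We have determined the cost of finding a minimum global explanation for every monotone voting rule on a fixed number of decision trees. A single quantity, $\Phi_g(s,d)$, governs the number of minimum explanations, the time needed to list or count them, and, under SETH, the time needed to compute their size. The problem is LOGSNP-complete, which accounts for its unusual position in the classification of [13]. Under ETH, no polynomial-time method improves on the leading term of the additive error obtained by taking the best union of paths.

Two questions remain. The algorithm also works for non-monotone rules, but the lower bound uses monotonicity, and we do not know the exact exponent for general rules. Also, the degree of our polynomial factor grows with the number of trees. It would be useful to know the precise behaviour when that number grows with the input.
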